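# A short proof that Kruskal's condition implies the Jiang–Sidiropoulos rank condition for Candecomp/Parafac with full column rank in one mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Candecomp/Parafac (CP) decomposition with $R$ terms is specified by three component matrices $A$, $B$ and $C$. When $C$ has full column rank, the decomposition is essentially unique if a matrix $U$, formed from the $2\times2$ minors of $A$ and $B$, has full column rank. Stegeman proved in 2009 that Kruskal's condition forces $U$ to have full column rank in this case. He also proved that $k_A\ge2$ and $\operatorname{rank}(A)+k_B\ge R+2$ suffice, where $k$ denotes k-rank. We prove this stronger statement in a few lines, using only the Laplace expansion, the extension of independent vectors to a basis, and the vanishing of a determinant with a repeated column. The Indscal version follows by taking $B=A$. Together with the matroid partition theorem, the same argument proves the implication $(\mathrm H_m)\Rightarrow(\mathrm C_m)$, $1\le m\le R$, suggested by Domanov and De Lathauwer.

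## 1. Introduction

The CP model of Carroll and Chang [1] and Harshman [6] represents the fitted part of an $I\times J\times K$ array as a sum of outer products

$$\sum_{r=1}^R a_r\circ b_r\circ c_r. \tag{1.1}$$

The vectors $a_r$, $b_r$, $c_r$ are the columns of the component matrices $A$, $B$, $C$. They may be real or complex, and we assume $R\ge2$. The solution $(A,B,C)$ is *essentially unique* if every $R$-term decomposition of the same array arises from it by reordering the terms and rescaling the vectors within a term.

We write $r_A$ for the rank of $A$. The k-rank $k_A$ is the largest $k\le R$ such that any $k$ columns of $A$ are linearly independent. For an index set $S$, the matrix $A_S$ consists of the columns $a_r$ with $r\in S$.

By a theorem of Kruskal [8], essential uniqueness holds if $k_A+k_B+k_C\ge2R+2$. For $C$ of full column rank, this reads

$$k_A+k_B\ge R+2. \tag{1.2}$$

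For such $C$, Jiang and Sidiropoulos [7] showed that essential uniqueness is equivalent to

$$\operatorname{rank}\big(A\operatorname{diag}(d)B^T\big)\le1\ \Longrightarrow\ d\text{ has at most one nonzero entry}. \tag{1.3}$$

They, and independently De Lathauwer [2], also found a sufficient condition that is easier to test: the matrix $U$ defined in Section 2 has full column rank.

The main theorem of Stegeman [12] states that (1.2) implies full column rank of $U$. Its strong form (Propositions 3.2 and 4.2 of [12]) assumes only

$$\big(k_A\ge2\ \text{ and }\ r_A+k_B\ge R+2\big)\quad\text{or}\quad\big(k_B\ge2\ \text{ and }\ k_A+r_B\ge R+2\big). \tag{1.4}$$

The proof in [12] brings $A$ to a normal form and analyzes the resulting block structure of $U$. Domanov and De Lathauwer [3, Section 3] gave a proof based on compound matrices, valid for minors of any order. They also report a proof by Guo et al. [5], which we have not examined.

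The proof in [3] is the simplest one known to us, and the closest to ours. From it we keep the plan of treating one entry of a null vector of $U$ at a time, with a column basis of $A$ chosen for that entry. The simplification lies in how the other entries are eliminated. We place the remaining columns of $A$ and $B$ inside two determinants, so that every unwanted term contains a repeated column.

Related devices have been used for other purposes. Lovitz and Petrov [10, proof of Theorem 6] isolate a rank-one term with a product of two linear functionals. Proving linear independence by means of repeated factors in exterior products is familiar from Lovász [9].

Section 2 describes $U$, and Section 3 proves Stegeman's theorem. Section 4, which is not needed for that proof, applies the argument under other conditions. Section 5 treats Indscal, and Section 6 compares the proofs.

## 2. The matrix U

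For vectors $x$ and $y$ of equal size, let $x\wedge y$ be the vector with entries $x_iy_j-x_jy_i$, $i<j$. The matrix $U$ has the columns

$$(a_g\wedge a_h)\otimes(b_g\wedge b_h),\qquad 1\le g<h\le R, \tag{2.1}$$

where $\otimes$ is the Kronecker product.

Let $F$ be any $I\times(I-2)$ matrix and $G$ any $J\times(J-2)$ matrix. Laplace expansion along the first two columns gives

$$\det[x\,|\,y\,|\,F]=v^T(x\wedge y),\qquad \det[x'\,|\,y'\,|\,G]=w^T(x'\wedge y'),$$

where $v$ depends only on $F$ and $w$ only on $G$. (If $I=2$, then $F$ is empty and $v=1$, and likewise for $G$.) Suppose $U\bar d=0$, where $\bar d$ has entries $d_{(g,h)}$. Premultiplying by $(v\otimes w)^T$ yields

$$\sum_{g<h}d_{(g,h)}\,\det[a_g\,|\,a_h\,|\,F]\,\det[b_g\,|\,b_h\,|\,G]=0. \tag{2.2}$$

This is all we need to determine the rank of $U$. For completeness, we also include the known passage from $U$ to uniqueness [2,7].

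**Lemma 2.1.** *If $U$ and $C$ have full column rank, then $(A,B,C)$ is essentially unique.*

**Proof.** By the Cauchy–Binet formula, the $2\times2$ minors of $A\operatorname{diag}(d)B^T$ are the entries of $U(d_1d_2,d_1d_3,\dots,d_{R-1}d_R)^T$. Hence (1.3) holds. Since $U$ has no zero column, neither has $A$ or $B$. Together with (1.3), this shows that $A\odot B=[a_1\otimes b_1|\cdots|a_R\otimes b_R]$ has full column rank.

Another $R$-term decomposition satisfies $(\bar A\odot\bar B)\bar C^T=(A\odot B)C^T$. This matrix has rank $R$, so the columns of $\bar A\odot\bar B$ form a basis of the column space of $A\odot B$. By (1.3), each of them is a multiple of a single column of $A\odot B$. After reordering and rescaling we therefore have $\bar A=A$ and $\bar B=B$, and then $\bar C=C$. $\square$

## 3. When a Kruskal-type inequality holds

The following statement combines Theorems 3.1 and 4.1 of [12].

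**Theorem 3.1.** *If $k_A+k_B\ge R+2$, then $U$ has full column rank. If also $k_C=R$, then $(A,B,C)$ is essentially unique.*

Because $k_B\le R$ and $k_A\le r_A$, condition (1.2) implies (1.4). So it is enough to prove the strong form.

**Proposition 3.2.** *If (1.4) holds, then $U$ has full column rank. If also $k_C=R$, then $(A,B,C)$ is essentially unique.*

This contains Proposition 4.2 of [12] directly. It also contains Proposition 3.2 of [12], which assumes $k_A,k_B\ge2$ and $r_A+r_B\ge R+2$, with $r_A=k_A$ or $r_B=k_B$.

### 3.1. Proof of Proposition 3.2

By symmetry, assume $k_A\ge2$ and $r_A+k_B\ge R+2$. Let $U\bar d=0$ and fix $s<t$.

Extend the independent columns $a_s,a_t$ to a basis of the column space of $A$ by further columns $a_r$, $r\in P$. Let $Q$ be the set of the $R-r_A$ indices not used in this basis. Since $|Q|+2\le k_B$,

$$[a_s\,|\,a_t\,|\,A_P]\quad\text{and}\quad[b_s\,|\,b_t\,|\,B_Q]\quad\text{both have full column rank}. \tag{3.1}$$

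Append columns to these two matrices to obtain nonsingular matrices $[a_s\,|\,a_t\,|\,F]$ and $[b_s\,|\,b_t\,|\,G]$.

Every pair $(g,h)\ne(s,t)$ has an index in $P$ or in $Q$, so one of its two determinants in (2.2) has a repeated column. Thus (2.2) reduces to

$$d_{(s,t)}\,\det[a_s\,|\,a_t\,|\,F]\,\det[b_s\,|\,b_t\,|\,G]=0,$$

and $d_{(s,t)}=0$. As $(s,t)$ was arbitrary, $U$ has full column rank. Lemma 2.1 gives the uniqueness statement. $\square$

### 3.2. An example

Let $R=4$ and

$$A=\begin{bmatrix}1&0&0&0\\0&1&0&1\\0&0&1&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\end{bmatrix}.$$

Here $k_A=2$ and $r_A=k_B=3$, so (1.4) holds although (1.2) fails. For $(s,t)=(2,3)$, the proof takes $F=a_1$ and $G=b_4$. The first determinant in (2.2) removes the pairs containing $1$, and the second removes those containing $4$. What remains is $d_{(2,3)}=0$.

## 4. When the columns can be partitioned

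Section 3.1 uses (1.4) only to reach (3.1). It therefore proves the following.

**Lemma 4.1.** *Suppose that, for every pair $s<t$, the other indices can be partitioned into sets $P$ and $Q$, possibly empty, that satisfy (3.1). Then $U$ has full column rank.*

### 4.1. Two further results of Stegeman

**Proposition 4.2.** *Let $k_B\ge2$, and let $T$ be an index set with $|T|\ge2$ such that $B_T$ has full column rank. Suppose that deleting from $A$ any $|T|-2$ columns with indices in $T$ leaves a matrix of full column rank. Then $U$ has full column rank.*

**Proof.** Fix $s<t$. By the Steinitz exchange lemma, there is a set $Q\subseteq T\setminus\{s,t\}$ of size $|T|-2$ for which $[b_s\,|\,b_t\,|\,B_Q]$ has full column rank. The columns of $A$ with indices outside $Q$ are independent by assumption. Hence Lemma 4.1 applies. $\square$

This contains Lemma 4.3 of [12]. There, $A$ is row-reduced so that its first $r_A$ columns are unit vectors, and $T=\{p,q,r_A+1,\dots,R\}$ for some $p<q\le r_A$. The hypothesis on $A$ in that lemma says that all $2\times2$ minors in rows $p,q$ of $A_T$ are nonzero. The columns outside $T$ are the unit vectors $e_i$ with $i\le r_A$ and $i\ne p,q$, so this is our hypothesis on $A$.

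Lemmas 3.7 and 4.6 of [12] can now be obtained together.

**Proposition 4.3.** *Let $k_C=R$, $r_A=R-1$ and $k_A,k_B\ge2$. Let $Z$ be the support of a nonzero vector $z$ with $Az=0$. The following are equivalent:*

1. *$\operatorname{rank}(B_Z)\ge3$;*
2. *$U$ has full column rank;*
3. *$(A,B,C)$ is essentially unique.*

**Proof.** Deleting any one column with index in $Z$ from $A$ leaves independent columns. So 1 implies 2 by Proposition 4.2, with $T\subseteq Z$ indexing three independent columns of $B$. By Lemma 2.1, 2 implies 3.

Now suppose $\operatorname{rank}(B_Z)\le2$. Choose $y$ with $b_r^Ty\ne0$ for all $r$, and put $d_r=z_r/(b_r^Ty)$ and $M=A\operatorname{diag}(d)B^T$. Then $My=Az=0$. The row space of $M$ is therefore a proper subspace of the span of the $b_r^T$, $r\in Z$, so $\operatorname{rank}(M)\le1$. But $d$ has $|Z|\ge k_A+1\ge3$ nonzero entries. Thus the necessary condition (1.3) of [7] fails, and so does 3. $\square$

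### 4.2. Minors of higher order

Let $C_m(A)$ be the matrix of $m\times m$ minors of $A$, with one column for each set of $m$ column indices. Thus $U=C_2(A)\odot C_2(B)$. Domanov and De Lathauwer [3] consider two conditions, the first of which goes back to Kruskal [8]:

- $(\mathrm H_m)$: $\operatorname{rank}(A_S)+\operatorname{rank}(B_S)\ge|S|+\min(|S|,m)$ for every nonempty index set $S$.
- $(\mathrm C_m)$: $C_m(A)\odot C_m(B)$ has full column rank.

In [3, Section 1.3] they suggest that the first always implies the second. We are not aware of an earlier proof. Sivan [11] recently combined alternating tensors with a matroid rank formula under the related condition of [10], in order to obtain a decomposition algorithm.

We use the matroid partition theorem of Edmonds and Fulkerson [4], in the following form. Suppose two matroids on a finite set $N$ have rank functions satisfying $\rho_1(Y)+\rho_2(Y)\ge|Y|$ for all $Y\subseteq N$. Then $N$ is the disjoint union of an independent set of the first matroid and an independent set of the second.

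**Proposition 4.4.** *For $1\le m\le R$, condition $(\mathrm H_m)$ implies $(\mathrm C_m)$.*

**Proof.** Let $(C_m(A)\odot C_m(B))\bar d=0$, where $\bar d$ has entries $d_S$ with $|S|=m$. Fix an index set $E$ of size $m$, and let $N$ be its complement. By $(\mathrm H_m)$, both $A_E$ and $B_E$ have rank $m$.

The vectors $a_r$, $r\in N$, taken modulo the column space of $A_E$, form a matroid with rank function $\rho_1(Y)=\operatorname{rank}(A_{E\cup Y})-m$. Define $\rho_2$ likewise from $B$. Condition $(\mathrm H_m)$ for $S=E\cup Y$ says that $\rho_1(Y)+\rho_2(Y)\ge|Y|$. Hence $N$ splits into sets $P$ and $Q$ such that $[A_E\,|\,A_P]$ and $[B_E\,|\,B_Q]$ have full column rank.

Append columns to obtain nonsingular matrices $[A_E\,|\,F]$ and $[B_E\,|\,G]$. As in (2.2), Laplace expansion along the first $m$ columns gives

$$\sum_{|S|=m}d_S\,\det[A_S\,|\,F]\,\det[B_S\,|\,G]=0.$$

Every $S\ne E$ meets $P$ or $Q$, so its term vanishes. Therefore $d_E=0$. $\square$

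## 5. The Indscal case

The Indscal model [1] is (1.1) with $B=A$. Theorem 5.1 and Proposition 5.2 of [12] are contained in the next statement.

**Corollary 5.1.** *Let $B=A$, $k_C=R$ and $r_A+k_A\ge R+2$. The inequality holds in particular if $2k_A\ge R+2$. Then $U$ has full column rank, and $(A,A,C)$ is essentially unique, even among CP solutions without the symmetry constraint.*

**Proof.** Since $r_A\le R$, we have $k_A\ge2$. So (1.4) holds, and Proposition 3.2 applies. $\square$

## 6. Discussion

The whole proof that (1.4) gives $U$ full column rank consists of identity (2.2) and Section 3.1. It is valid over any field.

The proof in [12] needs a normal form for $A$, the invariance of the rank of $U$ under this reduction, an explicit description of the blocks of $U$, and a lemma stating that the compound of a matrix of full column rank again has full column rank. It also distinguishes whether rank equals k-rank.

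The proof in [3] avoids the normal form, but eliminates the unwanted coefficients in two stages. In outline, it first removes some of them with a one-sided inverse of a submatrix of $B$, which is carried over to the compound matrices by the Cauchy–Binet formula. It then identifies the surviving columns and applies the rank lemma for compounds on the side of $A$.

In Section 3.1 all unwanted coefficients disappear in one step and for one reason. No inverse, product rule for compounds or rank lemma is needed. The Cauchy–Binet formula appears only in Lemma 2.1, the known step from $U$ to uniqueness, which [12] takes from the literature. Moreover, the elimination treats $A$ and $B$ alike and asks for nothing beyond the partition in (3.1), which is why it also yields the results of Section 4.
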